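# ON THE MOMENTS OF REGRESSION ADJUSTMENTS IN EXPERIMENTS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

Freedman (2008) expanded the regression estimator in a randomized experiment into a normal term, a bias term and a remainder that is small in probability. Such an expansion does not determine the bias, which can be arbitrarily large under his conditions. We prove an expansion that holds in $r$th mean, for the ordinary least squares estimator with many covariates, and with no conditions on leverages or higher moments. For covariates recorded to finite precision, we find the sharp limit of its validity. With two equal groups and 0–1 covariates, the bias formula holds for every population up to about $2n/\log_2 n$ covariates. Beyond that, the bias can be exponentially large. With treatment-by-covariate interactions the threshold drops to about $2\sqrt{n/\log_2 n}$, even when the leverages are nearly equal.

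**1. Introduction.** Regression adjustment is biased in the randomization model of Neyman (1923). Theorem 2 of Freedman (2008) describes the bias for three treatments and one covariate, assuming bounded fourth moments. It isolates a term $-K/n$, and gives a remainder of order $n^{-3/2}$ in probability.

Later work has gone in several directions. Lin (2013) added interactions. Lei and Ding (2021), Chiang, Matsushita and Otsu (2023) and Song (2025) expanded and corrected Lin's estimator with a growing number of covariates. Lu, Yang and Wang (2025) proved a central limit theorem for a debiased estimator when that number is proportional to the sample size. These expansions of least squares hold in probability. Chang, Middleton and Aronow (2024) wrote the exact bias as the expectation of terms involving a random inverse matrix. They estimated it without bias, and bounded the terms in probability. Kelley and Wager (2026) found the bias to within $O(n^{-2})$ after truncating the estimation error to $[-1,1]$. They assume independent sampling, two equal groups, a fixed number of covariates and twelve moments.

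These results do not give the size of the actual bias or mean squared error of least squares. The obstacle is that a few assignments make the design matrix nearly singular, and those assignments may dominate an average. Sargan (1974) discusses the same difficulty for simultaneous equations. We determine when the rare assignments matter, and evaluate the bias when they do not. Theorem 1 is the main result, and Theorem 3 shows that its condition is sharp. Theorem 2 treats real-valued covariates, whose number may be proportional to the sample size. Theorems 4 and 5 give the threshold for Lin's estimator. Proofs are in the Technical Appendix.

There are $n$ subjects and $k\ge2$ treatments. The fixed $n$-vector $y_a$ lists the responses to treatment $a$. Its average is $\beta_a$, and the parameter is $\beta=(\beta_1,\dots,\beta_k)'$. Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and put

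$$y_a^\circ=y_a-\beta_a\mathbf 1,\qquad \sigma^2=\max_a|y_a^\circ|^2/n .$$

Subjects are split uniformly at random into groups of fixed sizes $n_a=n\pi_a$. Let $T_a$ be the dummy variable for group $a$, let $T=(T_1,\dots,T_k)$, and let $\xi_a=T_a-\pi_a\mathbf 1$. With $D(u)$ the diagonal matrix formed from $u$, the observed response is $Y=\sum_aD(y_a)T_a$. The group averages of $Y$ form the intention-to-treat (ITT) estimator.

The covariates form an $n\times p$ matrix $X$, where $p\ge1$ and $(\mathbf 1,X)$ has full column rank. Centering the columns gives $Z$. Let $H$ be the projection onto the column space of $Z$, and let $h$ be its diagonal, the vector of leverages. Put

$$\nu=n-p-1,\qquad \kappa=1/n+\max_ih_i .$$

Then $p/\sqrt n\le|h|\le\sqrt p$ and $p/n\le\kappa\le1$.

The multiple regression estimator $\hat\beta$ is the coefficient of $T$ when $Y$ is regressed on $(T,Z)$. If that design matrix is singular, we use the ITT estimator. Two conditions are in force throughout, with $k$ and $\delta>0$ fixed.

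CONDITION #1. The smallest group has size $n_*=n\pi_*\ge\delta n$.

CONDITION #2. The degrees of freedom satisfy $\nu\ge\delta n$.

Expectations are over the assignments, and $\|W\|_r=(E|W|^r)^{1/r}$. We fix $r\ge1$ and $0<\epsilon<1$. Constants $C$ depend only on such fixed quantities, and never on $n$, $p$ or the population. All bounds are for sufficiently large $n$.

**2. Moments of the multiple regression estimator.** Let $m=\sum_a\pi_ay_a^\circ$, and define

$$e_a=y_a^\circ-Hm,\qquad K_a=h'(y_a^\circ-m),\qquad u_a=e_a+(K_a/\nu)\mathbf 1. \tag{1}$$

The linear and quadratic terms of the expansion are

$$L_a=\frac{\xi_a'e_a}{n_a},\qquad q_a=\frac{Q_a-EQ_a}{n_a},\qquad\text{where } Q_a=\sum_c\xi_a'HD(u_c)\xi_c . \tag{2}$$

Both $L$ and $q$ have mean 0. Let $R=I+(p/\nu)(I-\mathbf 1\pi')$, a $k\times k$ matrix, and define the remainder $\rho$ by

$$\hat\beta-\beta=R(L-q)-K/\nu+\rho. \tag{3}$$

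Rescaling a covariate changes nothing in (3), so covariates recorded to finitely many digits may be taken to be integers. Let $B$ be a positive integer, and put $N=\binom n{n_*}$.

THEOREM 1. *Suppose the entries of $X$ are integers in $[-B,B]$, and*

$$(B\sqrt p)^{rp}\le N^{1-\epsilon}. \tag{4}$$

*Then the following hold for all responses.*

(i) $\|\rho\|_r\le C\sigma\sqrt p/n^{3/2}$.

(ii) $|E\hat\beta-\beta+K/\nu|\le C\sigma|h|/n^{3/2}$.

(iii) *If effects are additive, meaning that the $y_a^\circ$ are all equal, then $K=0$ and*

$$E\hat\beta_a-\beta_a=\frac{n-1}{(n-2)\nu^2}\Big(\frac1{\pi_a}-k\Big)h'e_a+O\Big(\frac{\sigma p}{n^{5/2}}\Big).$$

For real covariates, let $S=T'(I-H)T$. Let $\mathcal G$ be the event that $S-\frac12ES$ is nonnegative definite. This event can be checked without seeing any responses.

THEOREM 2. (a) *For every real $X$ and every fixed $s$, we have $P(\mathcal G^c)\le Cn^{-s}$. Claims* (i)–(iii) *hold for the estimator that equals $\hat\beta$ on $\mathcal G$ and the ITT estimator off $\mathcal G$.*

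(b) *Fix $\lambda>0$. Suppose $X$ is drawn, independently of the assignment, so that every entry is at most $n^\lambda$ in absolute value and has conditional density at most $n^\lambda$ given the other entries. With probability at least $1-n^{-2}$, the realized $X$ is such that* (i)–(iii) *hold for $\hat\beta$ itself, for all responses.*

REMARKS. (i) Take $p=1$, with bounded fourth moments for the standardized covariate and the responses. Then $\sqrt nL$ and $K$ are Freedman's $\zeta_n$ and $K$, computed from centered responses, and $|h|=O(n^{-1/2})$. So the actual bias is $-K/n+O(n^{-2})$. Condition (4) allows $B$ to grow exponentially here.

(ii) Freedman's display (19) has no term $q$, because his proof replaces the quadratic term by its expectation. In general $q$ fluctuates on the scale $1/n$. It must be kept if the remainder is to be of order $n^{-3/2}$.

(iii) For any $p$, the bias term satisfies $|K|/\nu\le C\sigma|h|/\sqrt n$. The error bound in Theorem 1(ii) is smaller than this by a factor of $n$.

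(iv) Claim (i) and the bounds (A2) below give

$$\|\hat\beta-\beta+K/\nu-L\|_r\le C\sigma\sqrt{\kappa/n}.$$

With $r=2$, it follows that $n\operatorname{cov}(\hat\beta)=n\operatorname{cov}(L)+O(\sigma^2\sqrt\kappa)$.

(v) Suppose that $\kappa\to0$, $\sigma$ is bounded, $\max_{i,a}|y_{ia}^\circ|=o(\sqrt n)$ and $n\operatorname{cov}(L)\to\Sigma$. Since $|(Hm)_i|\le\sigma\sqrt{\kappa n}$, the finite-population central limit theorem applies to $L$ [Li and Ding (2017)]. By Theorem 2(a), $\sqrt n(\hat\beta-\beta+K/\nu)$ is asymptotically $N(0,\Sigma)$, for any real covariates. This includes Freedman's normal limit.

EXAMPLE 1. Let a single covariate $z$ take the values $-1,0,1$ equally often, and let the response to every treatment be $z^2$. Then $h'e_a=1/3$, and the bias of $\hat\beta_a$ is

$$\frac{1/\pi_a-k}{3n^2}+O(n^{-5/2}).$$

So the order of the error bound in Theorem 1(ii) is attained in unbalanced designs.

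**3. The threshold.** Condition (4) compares two quantities. The estimator can be as large as about $(B\sqrt p)^p$, and the assignments that make it large have probability about $1/N$. Both extremes can be reached in the same population.

THEOREM 3. *Fix rational $\pi_1,\dots,\pi_k$, and let $n\to\infty$ with the $n\pi_a$ integers. Suppose $p=o(n)$ and*

$$(B\sqrt p)^{rp}\ge N^{1+\epsilon}. \tag{5}$$

*There are 0–1 responses and integer covariates in $[-B,B]$, which are 0–1 when $B=1$, with the following properties.*

(i) *The design matrix is nonsingular for every assignment, and $\kappa=O(p/n)$.*

(ii) *$\|\hat\beta-\beta\|_r$ grows at least exponentially in $n$. If $r=1$, so does $|E\hat\beta-\beta|$.*

*Unless the groups all have the same size, the responses can be taken to be the same for all treatments.*

For 0–1 covariates, or for any fixed $B$, Theorems 1 and 3 put the threshold at

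$$p\sim\frac{2n}{r\log n}\Big[\pi_*\log\frac1{\pi_*}+(1-\pi_*)\log\frac1{1-\pi_*}\Big].$$

With two equal groups, this is $2n/\log_2n$ for the bias and $n/\log_2n$ for the mean squared error.

EXAMPLE 2. Take three treatments, an unbalanced design, $p=1$ and $B\ge N^2$. In the population constructed for Theorem 3, the covariate takes the values $0,1,B$ in proportions that have positive limits. Every response is the indicator of the value 1. After standardization, all variables are bounded and their moments converge. Thus Freedman's hypotheses hold, with $K=0$. Yet the bias is of order $B/N$, which can grow as fast as we please. Some restriction beyond moments is therefore needed in Theorem 1.

**4. Interactions.** Lin's estimator $\hat\beta_a^I$ is the intercept when $Y$ is regressed on $(\mathbf 1,Z)$ within group $a$. If that regression is singular, we use the group average. Let

$$e_a^I=(I-H)y_a^\circ,\qquad W_a=\frac{\xi_a'HD(e_a^I)\xi_a}{n\pi_a^2},$$

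and define $\rho^I$ by

$$\hat\beta_a^I-\beta_a=\xi_a'e_a^I/n_a-W_a+\rho_a^I. \tag{6}$$

THEOREM 4. *Suppose the entries of $X$ are integers in $[-B,B]$, that $\kappa\log n\to0$, and that*

$$(B\sqrt p)^{rp}\le(1-\pi_*)^{-(1-\epsilon)/\kappa}. \tag{7}$$

*Then $\|\rho^I\|_r\le C\sigma\kappa\sqrt{(p\log n)/n}$, which is $o(\sigma/\sqrt n)$. In particular,*

$$E\hat\beta_a^I-\beta_a=-\frac{1-\pi_a}{\pi_a}\,\frac{h'e_a^I}{n-1}+O\Big(\sigma\kappa\sqrt{\frac{p\log n}{n}}\Big).$$

The form of this expansion and its bias term are due to Lei and Ding (2021), who bound the remainder in probability. The new points are its validity in mean and the following converse.

THEOREM 5. *Let $p\to\infty$. Let $\kappa_0$ satisfy $\kappa_0\ge(1+\epsilon)p/n$ and $\kappa_0\log n\to0$. Suppose*

$$(B\sqrt p)^{rp}\ge(1-\pi_*)^{-(1+\epsilon)/\kappa_0}. \tag{8}$$

*There are 0–1 responses, the same for all treatments, and integer covariates in $[-B,B]$, which are 0–1 when $B=1$, such that $\kappa\le\kappa_0$ and $\|\hat\beta^I-\beta\|_r$ grows faster than any power of $n$. If $r=1$, so does $|E\hat\beta^I-\beta|$.*

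With 0–1 covariates and nearly equal leverages, $\kappa\approx p/n$, the threshold is

$$p\approx\Big(\frac{4n}{r\log n}\log\frac1{1-\pi_*}\Big)^{1/2}.$$

The two thresholds differ because the two regressions break down in different ways. The interacted regression can fail when one group misses about $1/\kappa$ particular subjects. The pooled regression fails only when a hyperplane in covariate space separates whole groups from one another, which constrains all $n$ subjects.

**5. Implications for practice.** (i) Within the scope of Theorems 1 and 2, the bias of the pooled regression is $-K/(n-p-1)$ to high accuracy. This term comes from the association between leverage and individual treatment effects.

(ii) If a guarantee on bias or mean squared error is wanted for arbitrary covariates, the rule in Theorem 2(a) can be specified in advance. In large samples it will almost never change the estimate.

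(iii) Theorems 3 and 5 concern worst-case populations and rare assignments, so they do not undermine normal approximations. They do show that a simulation can miss nearly all of the bias, and that this can happen with far fewer covariates when interactions are included.

## TECHNICAL APPENDIX

Adding a constant to $y_a$ adds that constant to $\beta_a$ and to each of its estimators. In proving upper bounds, we therefore take $\beta=0$. Then $|Y|\le\sigma\sqrt{kn}$. Let $\Pi=D(\pi)$ and $V=\Pi-\pi\pi'$.

The first lemma is of a familiar kind; see Zou, Xu, Ding and Han (2026) for related inequalities. We give a short proof, using a coupling in the manner of Hájek (1960).

LEMMA A.1. *For fixed $s\ge1$, every vector $x$ and every $n\times n$ matrix $A$,*

$$\|\xi_a'x\|_s\le C|x|,\qquad \|\xi_a'A\xi_c-E\xi_a'A\xi_c\|_s\le C|A|.$$

PROOF. Take $s\ge2$. Since $\mathbf 1'\xi_a=0$, we may center $x$ and the rows and columns of $A$. This does not increase their norms, and lets us replace $\xi$ by $T$.

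Let $\tilde T$ assign subjects independently with probabilities $\pi$, and put $\tilde\xi_a=\tilde T_a-\pi_a\mathbf 1$. Remove the excess from each oversized group at random, and distribute those subjects at random to fill the undersized groups. The construction is invariant under permutations of subjects, so the result has the law of $T$. A given subject is moved with probability at most $k/\sqrt n$. By the same invariance, for $i\ne j$,

$$E(\tilde T_{ia}\tilde T_{jc}\mid T)=\sum_{b,d}\Lambda_{ac,bd}T_{ib}T_{jd},\qquad \Lambda_{ac,bd}=P(\tilde T_{1a}\tilde T_{2c}=1\mid T_{1b}T_{2d}=1).$$

The conditioning event has probability at least $\delta^2/2$, so $\Lambda=I+O(n^{-1/2})$.

Let $F_{ac}=\sum_{i\ne j}A_{ij}T_{ia}T_{jc}$, and define $\tilde F$ likewise. As $k^2$-vectors, $F=\Lambda^{-1}E(\tilde F\mid T)$. Jensen's inequality gives $\|F-EF\|_s\le C\|\tilde F-E\tilde F\|_s$. The same argument with one subject in place of two gives $\|T'x\|_s\le C\|\tilde T'x\|_s$.

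For martingale differences $d_j$, the inequalities of Burkholder and Minkowski give $\|\sum d_j\|_s^2\le C\sum\|d_j\|_s^2$. This proves the first claim. Next,

$$\tilde F_{ac}=\sum_j\Big(\tilde\xi_{jc}\sum_{i<j}A_{ij}\tilde\xi_{ia}+\tilde\xi_{ja}\sum_{i<j}A_{ji}\tilde\xi_{ic}\Big)+\sum_iA_{ii}(\tilde\xi_{ia}\tilde\xi_{ic}-\tilde T_{ia}\tilde T_{ic}).$$

Apply the martingale inequality to the sum over $j$, then to the inner sums, and finally to the last sum after centering. We get $\|\tilde F-E\tilde F\|_s\le C|A|$. The difference $T_a'AT_c-F_{ac}$ is 0 or $\sum_iA_{ii}T_{ia}$, and its fluctuation is covered by the first claim. □

LEMMA A.2. *Let $\tau_{abc}=E(\xi_{1a}\xi_{1b}\xi_{1c})$. For any $u$, and any $x$ with $\mathbf 1'x=0$,*

(i) $E[\xi_a'HD(u)\xi_c]=\frac n{n-1}V_{ac}\,h'u$;

(ii) $E[(\xi_a'H\xi_b)(\xi_c'x)]=\frac{n^2}{(n-1)(n-2)}\tau_{abc}\,h'x$;

(iii) $|\operatorname{cov}(\xi_a'H\xi_b,\ \xi_c'HD(u)\xi_d)|\le C|h||u|$.

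PROOF. Fix the treatment labels. The expectation of a product of at most four entries of $\xi$ depends only on which subject indices coincide. By inclusion–exclusion, it is a linear combination, with bounded coefficients, of products of Kronecker deltas, one for each partition of the indices. If we sum against an array that is centered in each index, every partition with a singleton contributes 0.

Let $P_0=I-\mathbf 1\mathbf 1'/n$, with first column $f$. We may replace $HD(u)$ by $A=HD(u)P_0$, whose rows and columns are centered. Here

$$A_{ii}=h_iu_i-(Hu)_i/n,\qquad \operatorname{tr}A=\operatorname{tr}HA=h'u.$$

With two or three indices, only the partition with a single block survives. So the expectation is a constant times the sum of the diagonal of the array. To find the constants, use the arrays $f_if_j$ and $f_if_jf_l$. Since $\xi_a'f=\xi_{1a}$, $\sum f_i^2=(n-1)/n$ and $\sum f_i^3=(n-1)(n-2)/n^2$, we get (i) and (ii).

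With four indices, if $F$ and $A$ have centered rows and columns and $F$ is symmetric, then

$$\operatorname{cov}(\xi_a'F\xi_b,\xi_c'A\xi_d)=\lambda_1\operatorname{tr}F\operatorname{tr}A+\lambda_2\operatorname{tr}FA+\lambda_3\sum_iF_{ii}A_{ii},$$

where the $\lambda$'s are bounded and do not depend on $F$ or $A$. When $F=A=P_0$, both quadratic forms are constant and the covariance is 0. Hence $\lambda_1=O(1/n)$. Now take $F=H$ and $A=HD(u)P_0$. Each of the three terms is at most $C|h||u|$ in absolute value. □

We next put the estimator in a convenient form. Let $\Xi=(\xi_1,\dots,\xi_k)$, so $S=n\Pi-\Xi'H\Xi$. By Lemma A.2(i) with $u=\mathbf 1$,

$$\bar S:=ES=n\Pi-\frac{np}{n-1}V .$$

The smallest eigenvalue of $\bar S$ is at least $\delta^2n$. Since $V=\Pi(I-\mathbf 1\pi')$ and $I-\mathbf 1\pi'$ is idempotent, $\bar S^{-1}=R(n\Pi)^{-1}$.

Let $G=T'(I-H)(Y+TK/\nu)$. When $S$ is invertible, $\hat\beta+K/\nu=S^{-1}G$. Because $\pi'K=0$,

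$$Y+TK/\nu-Hm=\sum_cD(u_c)T_c=\sum_cD(u_c)\xi_c+(I-H)m .$$

Therefore $G_a=n_a(L_a+K_a/\nu)-Q_a$. By Lemma A.2(i),

$$EQ_a=\frac{n_a}{n-1}\,h'\Big(u_a-\sum_c\pi_cu_c\Big)=\frac{n_a}{n-1}\Big(K_a+\frac{pK_a}\nu\Big)=\frac{n_aK_a}\nu .$$

So $G=n\Pi(L-q)$. Put $g=\bar S^{-1}G=R(L-q)$ and $\Delta=I-\bar S^{-1}S$. Whenever $S$ is invertible,

$$\hat\beta+K/\nu=(I-\Delta)^{-1}g=g+\Delta g+S^{-1}\bar S\Delta^2g. \tag{A1}$$

From (1), $|e_a|\le2\sigma\sqrt n$ and $|K_a|\le2\sigma|h|\sqrt n$. Thus $|K|/\nu\le C\sigma$ and $|u_a|\le C\sigma\sqrt n$. Also $|H|^2=p$ and $|HD(u)|^2=\sum h_iu_i^2\le\kappa|u|^2$. For each fixed $s$, Lemma A.1 now gives

$$\|L\|_s+\|g\|_s\le\frac{C\sigma}{\sqrt n},\qquad \|q\|_s\le C\sigma\sqrt{\frac\kappa n},\qquad \|\Delta\|_s\le\frac{C\sqrt p}n. \tag{A2}$$

It also gives $\|S-\bar S\|_{2s}\le C\sqrt n$. Off $\mathcal G$ we have $|S-\bar S|\ge\delta^2n/2$, so by Markov's inequality,

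$$P(\mathcal G^c)\le Cn^{-s}\quad\text{for each fixed }s. \tag{A3}$$

PROPOSITION A.1. *Suppose an estimator $\check\beta$ equals $\hat\beta$ on $\mathcal G$, and*

$$\|\check\beta\,1_{\mathcal G^c}\|_r\le C\sigma/n^3. \tag{A4}$$

*Then claims* (i)–(iii) *of Theorem 1 hold for $\check\beta$.*

PROOF. On $\mathcal G$, the matrix $S^{-1}\bar S$ is bounded, so $|\rho-\Delta g|\le C|\Delta|^2|g|$ by (A1). Off $\mathcal G$, use $\rho-\Delta g=\check\beta+K/\nu-g-\Delta g$. Hölder's inequality and (A2)–(A4) give

$$\|\rho-\Delta g\|_r\le C\sigma p/n^{5/2}. \tag{A5}$$

Since $\|\Delta g\|_r\le C\sigma\sqrt p/n^{3/2}$, claim (i) follows.

Because $Eg=0$, we have $E\Delta g=\bar S^{-1}E[(\Xi'H\Xi)g]$. By Lemma A.2(ii)–(iii), the covariance of any entry of $\Xi'H\Xi$ with $L_c$ or $q_c$ is $O(\sigma|h|/\sqrt n)$. So $|E\Delta g|\le C\sigma|h|/n^{3/2}$. With (A5) and $p\le\sqrt n|h|$, this proves (ii).

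If effects are additive, then $K=0$ and the vectors $u_c=e_c$ are all equal. So $Q=0$, because $\sum_c\xi_c=0$. Also $\pi'L=0$, so $g=(n-1)L/\nu$. The identity $\sum_b\xi_{1b}^2/\pi_b=\sum_bT_{1b}/\pi_b-1$ gives $\sum_b\tau_{abb}/\pi_b=1-k\pi_a$. By Lemma A.2(ii), entry $a$ of $E[(\Xi'H\Xi)g]$ is

$$\frac{n}{(n-2)\nu}(1-k\pi_a)\,h'e_a .$$

These entries sum to 0, so $\bar S^{-1}$ multiplies entry $a$ by $(n-1)/(n\nu\pi_a)$. With (A5), this proves (iii). □

It remains to verify (A4). Call an assignment *separated* if the union of some, but not all, of the groups has the form $\{i:z_i'\theta>t\}$. Here $z_i'$ is row $i$ of $Z$.

LEMMA A.3. *The probability of a separated assignment is at most $2^k[3n/(p+1)]^{p+1}/N$. For any other assignment, $|\hat\beta_a|\le2k|Y|$.*

PROOF. Half-spaces in $\mathbb R^p$ have Vapnik–Chervonenkis dimension $p+1$. By Sauer (1972), they cut at most $\sum_{j\le p+1}\binom nj\le[3n/(p+1)]^{p+1}$ subsets from $n$ points. A given nonempty proper union of groups is uniformly distributed over at least $N$ subsets. This proves the first claim.

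The second claim is clear for the ITT estimator, so let the design be nonsingular, with slope vector $\hat\theta$. The fitted value for subject $i$ in group $a$ is $\hat\beta_a+z_i'\hat\theta$, and is at most $|Y|$ in absolute value. Put the $\hat\beta_a$ in increasing order. If there is a gap longer than $2|Y|$, with midpoint $t$, then the groups below the gap make up exactly $\{i:z_i'\hat\theta>-t\}$. So there is no such gap. Finally, $\pi'\hat\beta$ is the average of $Y$. □

The next argument is the usual one for bounding integer weights of threshold functions.

LEMMA A.4. *If $X$ has integer entries in $[-B,B]$, then $|\hat\beta_a|$ and $|\hat\beta_a^I|$ are at most $Cn^k(B\sqrt p)^p|Y|$.*

PROOF. Again assume nonsingularity. Let $d=p+k$, and let $F$ consist of $d$ independent rows of $(T,X)$. The coefficient vector in the regression on $(T,X)$ is $F^{-1}v$, where $v$ lists the fitted values for those rows, so $|v|\le|Y|$. The estimator $\hat\beta_a$ is the average over $i$ of $w_i'F^{-1}v$, where $w_i'$ is the design row that subject $i$ would have in group $a$.

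By Cramer's rule, each entry of $w_i'F^{-1}$ is a ratio of determinants. The denominator is a nonzero integer. Hadamard's inequality, applied to columns, bounds the numerator by

$$B^pd^{d/2}\le Cn^{k/2}(B\sqrt p)^p.$$

Summing over the $d$ entries costs a factor of at most $\sqrt n$. For $\hat\beta_a^I$, use rows of $(\mathbf 1,X)$ from group $a$, with $d=p+1$. □

PROOF OF THEOREM 1. We check (A4). By Lemma A.3 and (A3), the unseparated assignments in $\mathcal G^c$ satisfy the required bound.

Since $N\le2^n$, condition (4) forces $p=O(n/\log n)$. Hence $[3n/(p+1)]^{p+1}=\exp\{o(n)\}$, uniformly in the population. By Lemmas A.3 and A.4, the separated assignments contribute to $E|\hat\beta|^r$ at most

$$\sigma^r\exp\{o(n)\}\,(B\sqrt p)^{rp}/N\le\sigma^r\exp\{o(n)\}\,N^{-\epsilon}.$$

This is exponentially small, because $N\ge2^{\delta n}$. Proposition A.1 applies. □

PROOF OF THEOREM 2. Part (a) follows from (A3) and Proposition A.1, since a group average is at most $|Y|$ in absolute value.

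For (b), fix an assignment and an integer $M>2r$. Let $d_j$ be the distance from column $X_j$ to the span of $T$ and the other columns of $X$. Condition on those other columns. For large $n$, Condition #2 provides an $M\times n$ matrix $F$ with orthonormal rows, all orthogonal to that span. Then $d_j\ge|FX_j|$.

By the Cauchy–Binet formula, some $M\times M$ minor of $F$ is at least $n^{-M/2}$ in absolute value. Given the rest of $X$, the corresponding $M$ entries of $X_j$ have joint density at most $n^{\lambda M}$. So $FX_j$ has density at most $n^{(\lambda+1/2)M}$, and

$$P_X(d_j<t)\le(2n^{\lambda+1/2}t)^M.$$

It follows that the design is almost surely nonsingular, and $E_Xd_j^{-2r}\le n^C$.

The coefficient of $X_j$ is at most $|Y|/d_j$ in absolute value. The estimator $\hat\beta_a$ is the average of $Y-Z\hat\theta$ over group $a$. Therefore

$$|\hat\beta_a|\le\Gamma|Y|,\qquad \Gamma=1+2n^\lambda\sum_j1/d_j,$$

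and $\Gamma$ does not involve the responses. By Fubini's theorem and Markov's inequality, outside a set of $X$'s of probability $n^{-2}$, the average of $\Gamma^{2r}$ over assignments is at most $n^C$. For such $X$, the Cauchy–Schwarz inequality and (A3) give (A4). □

The lower bounds need a badly conditioned matrix. Alon and Vu (1997) proved that the largest possible absolute entry in the inverse of an invertible $p\times p$ 0–1 matrix is $p^{(1/2+o(1))p}$. For larger $B$, we adapt the Fourier construction that they and Håstad (1994) used.

LEMMA A.5. *There are an invertible $p\times p$ matrix $A$ and a $p$-vector $x_*$, with integer entries in $[-B,B]$ that are 0–1 if $B\le2$, such that some entry $\chi$ of $x_*'A^{-1}$ satisfies*

$$|\chi|\ge(B\sqrt p)^{(1-o(1))p}\qquad\text{as }B\sqrt p\to\infty .$$

PROOF. If $B\le2$, use the Alon–Vu matrix, with $x_*$ a coordinate vector.

Let $B\ge3$. Split the $p$ coordinates into blocks whose sizes $p_j$ are distinct powers of 2. Index a block of size $2^d$ by $\{-1,1\}^d$. For $\alpha\subseteq\{1,\dots,d\}$, let $\phi_\alpha(s)=\prod_{l\in\alpha}s_l$ on that block, and 0 elsewhere. These vectors form a basis of $\mathbb R^p$. List them block by block as $\phi_1,\dots,\phi_p$, with subsets before supersets. If $\phi_i=\phi_\alpha$, put

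$$w_i=2^{|\alpha|},\qquad f_i=\frac1{w_i}\sum_{\gamma\subseteq\alpha}\phi_\gamma .$$

On its block, $f_i(s)=\prod_{l\in\alpha}[(1+s_l)/2]$, so $f_i$ is a 0–1 vector.

Let the rows of $A$ be $f_1=\phi_1$ and $f_i-(B-1)\phi_{i-1}$ for $i\ge2$. In the basis $\phi$ this system is triangular with nonzero diagonal, so $A$ is invertible. Let $\theta$ be the first column of $A^{-1}$, and put $t_i=\phi_i'\theta$. Then $t_1=1$. For $i\ge2$, $t_i$ equals $w_i(B-1)t_{i-1}$ minus a sum of $w_i-1$ earlier $t$'s. By induction, the $t_i$ are positive and nondecreasing, and $t_i\ge w_i(B-2)t_{i-1}$.

Now $\prod_iw_i=\prod_jp_j^{p_j/2}$, and $\sum_jp_j\log(p/p_j)\le\sum_j\sqrt{pp_j}\le4p$. Taking $x_*=B\phi_p$, we get

$$\chi=Bt_p\ge(B/3)^pp^{p/2}\exp(-2p)\ge(B\sqrt p/23)^p.\qquad\square$$

In the next two proofs there are $p+2$ *types* of subject. Type 0 has covariate vector 0, types $1,\dots,p$ have the rows of $A$, and type $*$ has $x_*$. If every type has at least $\mu$ members, then $\kappa\le1/\mu$. Indeed, the column space of $(\mathbf 1,X)$ lies in the span of the type indicators.

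PROOF OF THEOREM 3. By (5) and $p=o(n)$, we have $B\sqrt p\to\infty$. So Lemma A.5 gives $|\chi|^r\ge N^{1+\epsilon/2}$.

Choose $\gamma>0$ smaller than $\pi_*$ and smaller than every nonzero $\pi_a-\pi_*$. Give $n_*$ subjects type $*$, give $\lfloor\gamma n/p\rfloor$ subjects each of the types $1,\dots,p$, and give the rest type 0. Type 0 has at least $(\pi_*-\gamma)n$ members, so $\kappa=O(p/n)$. For each $a$ with $n_a=n_*$, let $\mathcal E_a$ be the event that group $a$ consists exactly of type $*$. These events are disjoint, and each has probability $1/N$.

*Step* 1. Join two groups if they contain subjects of a common type. Suppose this graph is disconnected, and take the subjects in one component. That set and its complement are unions of types, and each has more than $\gamma n$ members. So one contains type $*$ and the other contains type 0. The former has at most $n_*+\gamma n$ members. By the choice of $\gamma$, it is a single group of size $n_*$, and hence consists exactly of type $*$.

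Thus the graph is connected outside the events $\mathcal E_a$. On $\mathcal E_a$, the groups other than $a$ form one component.

*Step* 2. Suppose $Tv+X\theta=0$. Joined groups have equal entries in $v$, so by Step 1, $Tv$ is constant outside type $*$. Type 0 shows that the constant is 0. Types $1,\dots,p$ then give $A\theta=0$, so $\theta=0$ and $v=0$. This proves (i).

*Step* 3. With 0–1 responses, fitted values are at most $\sqrt n$ in absolute value. So the estimates for joined groups differ by at most $2\sqrt n$. Also $\pi'\hat\beta\in[0,1]$. Hence $\hat\beta=O(\sqrt n)$ outside the events $\mathcal E_a$.

*Step* 4. Say $\chi$ is entry $l$ of $x_*'A^{-1}$. Let $\theta$ be column $l$ of $A^{-1}$, and let $f$ be the indicator of type $l$, with average $\bar f$. On $\mathcal E_a$ we have the exact fit $f=X\theta-\chi T_a$. So when $f$ is regressed on $(T,Z)$, the coefficient of $T_c$ is

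$$\bar f+\chi(\pi_*-1_{\{c=a\}}). \tag{A6}$$

If the group sizes are not all equal, let group 1 be a largest one, and let $y_c=f$ for all $c$. Then $\hat\beta_1=\pi_*\chi+O(1)$ on every $\mathcal E_a$.

If the sizes are equal, let $y_1=f$ and let the other responses be 0. On $\mathcal E_1$, $Y=0$. On $\mathcal E_a$ with $a\ne1$, we have $Y=D(f)T_1$ and $f=\sum_{c\ne a}D(f)T_c$. Linearity, symmetry among the groups other than $a$, and (A6) give

$$E(\hat\beta_a\mid\mathcal E_a)=-\chi/k+O(1).$$

By Steps 1 and 3, $\hat\beta_a+(k-1)\hat\beta_1=O(\sqrt n)$ on $\mathcal E_a$. So $E(\hat\beta_1\mid\mathcal E_a)=\chi/[k(k-1)]+O(\sqrt n)$.

In either case, there are constants $c_1,c_2>0$ with

$$E\hat\beta_1=c_1\chi/N+O(\sqrt n),\qquad E|\hat\beta_1|^r\ge c_2|\chi|^r/N .$$

Since $|\chi|^r/N\ge N^{\epsilon/2}$, claim (ii) follows. □

PROOF OF THEOREM 4. Fix $a$, and drop that subscript from $\pi_a,T_a,\xi_a,e_a^I$. Let $U$ have $p+1$ orthonormal columns spanning those of $(\mathbf 1,Z)$. Its rows $U_i'$ satisfy $|U_i|^2\le\kappa$. For this proof, put

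$$v=\frac{U'\mathbf 1}{\sqrt n},\qquad \Delta=\frac{U'D(\xi)U}\pi,\qquad g=\frac{U'D(e^I)\xi}\pi,\qquad M=U'D(T)U=\pi(I+\Delta).$$

Since $U'e^I=0$, when $M$ is invertible we have

$$\hat\beta_a^I=n^{-1/2}v'M^{-1}U'D(T)e^I=n^{-1/2}v'(I+\Delta)^{-1}g. \tag{A7}$$

Use $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ and $\Delta v=U'\xi/(\pi\sqrt n)$. The first two terms give those in (6), so

$$\rho_a^I=n^{-1/2}(\Delta v)'(I+\Delta)^{-1}\Delta g. \tag{A8}$$

Lemma A.1 and Minkowski's inequality give $\|F\xi\|_s\le C|F|$ for any matrix $F$ with $n$ columns. Hence

$$\|\Delta v\|_s\le C\sqrt{p/n},\qquad \|g\|_s\le C\sigma\sqrt{n\kappa}. \tag{A9}$$

To bound probabilities, we may treat the $T_i$ as independent Bernoulli variables at the cost of a factor $n+1$, because $n\pi$ is the binomial mode. We use two results of Tropp (2012), for independent symmetric $d\times d$ random matrices $F_i$. His Theorem 3.6 says that for $\theta>0$,

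$$P\Big\{\lambda_{\max}\Big(\sum F_i\Big)\ge t\Big\}\le\exp(-\theta t)\operatorname{tr}\exp\Big(\sum\log E\exp(\theta F_i)\Big). \tag{A10}$$

His Theorem 1.4 bounds the same probability by $d\exp\{-t^2/(2w+2bt/3)\}$ for $t\ge0$, provided $EF_i=0$, $\|F_i\|_{\rm op}\le b$ and $\|\sum EF_i^2\|_{\rm op}\le w$.

Apply the second result to $\pm\Delta$, with $b=w=\kappa/\delta$. For any fixed $s$ and a suitable $C$, the event

$$\mathcal H=\{\|\Delta\|_{\rm op}\le C\sqrt{\kappa\log n}\}$$

has probability at least $1-n^{-s}$. By (A8) and (A9), $\|\rho_a^I1_{\mathcal H}\|_r\le C\sigma\kappa\sqrt{(p\log n)/n}$.

Next, let $\psi(t)=\log(1-\pi+\pi\exp(-t))$. This function is convex, and $\psi(0)=0$. So for $t>0$,

$$\log E\exp(-tT_iU_iU_i'/\kappa)=\psi\Big(\frac{t|U_i|^2}\kappa\Big)\frac{U_iU_i'}{|U_i|^2}\preceq\frac{\psi(t)}\kappa U_iU_i' .$$

Since $\sum U_iU_i'=I$, (A10) gives

$$P\{\lambda_{\min}(M)\le\eta\}\le(n+1)^2\exp\{[t\eta+\psi(t)]/\kappa\}.$$

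Choose $t$ large and then $\eta>0$ small, depending only on $\delta$ and $\epsilon$, so that

$$t\eta+\psi(t)\le(1-\epsilon/2)\log(1-\pi_*).$$

By Lemma A.4 and (7), the event $\{\lambda_{\min}(M)\le\eta\}$ contributes at most $\sigma^rn^C(1-\pi_*)^{\epsilon/(2\kappa)}$ to $E|\hat\beta_a^I|^r$. This is smaller than $\sigma^r$ times any fixed power of $1/n$, because $\kappa\log n\to0$.

When $\lambda_{\min}(M)>\eta$, (A7) gives $|\hat\beta_a^I|\le\sigma/\eta$. The two explicit terms in (6) have $2r$-norms at most $C\sigma$, by Lemma A.1 and Lemma A.2(i). Taking $s$ large, we conclude that $\|\rho_a^I1_{\mathcal H^c}\|_r\le C\sigma/n^3$. This proves the bound on $\rho^I$.

The bound is $o(\sigma/\sqrt n)$ because $\kappa\log n\to0$, while (7) and $\kappa\le1$ keep $\kappa p$ bounded. Lemma A.2(i) gives $EW_a$, and hence the bias formula. □

PROOF OF THEOREM 5. The $p+2$ covariate vectors $x^{(j)}$ of the types satisfy one affine relation,

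$$\sum_jw_j(1,x^{(j)})=0,$$

which is unique up to scale. If $w_*=-1$, one of the coefficients is $\chi$. Let $j_0$ index a smallest nonzero $|w_j|$, and let $l$ index a largest. Then $\omega=|w_l/w_{j_0}|\ge|\chi|$. Put $\mu=\lceil1/\kappa_0\rceil$, so $\mu/\log n\to\infty$ and $\mu=o(n)$. By (8) and Lemma A.5,

$$\omega^r\ge(1-\pi_*)^{-(1+\epsilon/2)\mu}. \tag{A11}$$

Give type $j_0$ exactly $\mu$ members, and give every other type at least $(1+\epsilon/2)\mu$. This is possible because $p\to\infty$ and $p/\kappa_0\le n/(1+\epsilon)$. Then $\kappa\le\kappa_0$. Let every response be the indicator of type $l$, and let $a$ be a smallest group.

Group $a$ misses type $j_0$ with probability

$$P_1=\prod_{i=0}^{\mu-1}\frac{n-n_*-i}{n-i}=(1-\pi_*)^{(1+o(1))\mu}.$$

It misses some other type with probability at most $n(1-\pi_*)^{(1+\epsilon/2)\mu}=o(P_1/n)$.

When the regression is nonsingular, $\hat\beta_a^I$ is the population average of its predictions. There are three cases.

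If the regression is singular, $|\hat\beta_a^I|\le1$. This covers missing two or more types, or missing one type with $w_j=0$.

If no type is missed, every prediction is a fitted value, so $|\hat\beta_a^I|\le\sqrt n$.

If exactly one type $j$ is missed and $w_j\ne0$, the remaining $p+1$ points are affinely independent and the fit is exact. The prediction for type $j$ is $-w_l/w_j$, or 0 if $j=l$. So $|\hat\beta_a^I|\le\omega+1$. In particular, if $j=j_0$,

$$\hat\beta_a^I=-\frac\mu n\,\frac{w_l}{w_{j_0}}+O(1).$$

Combining the cases and using $\mu\to\infty$, we get

$$|E\hat\beta_a^I|\ge\omega P_1/n-O(\sqrt n),\qquad E|\hat\beta_a^I|^r\ge(\omega/n)^rP_1/2 .$$

By (A11), $\omega^rP_1$ grows faster than any power of $n$. □
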